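# The Optimal Rate of First-Order Federated Bilevel Optimization with or without a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated network pruning can be written as a bilevel problem in which a hypernetwork with $d$ parameters selects channels and the lower level trains the weights. Gao et al. state a dimension-free convergence rate for this problem using only stochastic gradients and first-order smoothness. We show that no algorithm has such a rate, and we determine the correct one. With $N$ devices, mini-batch size $b$ and $K$ mini-batches per device, the minimax squared gradient norm in high dimension is $\tilde\Theta((d/(bNK))^{2/7})$.

More generally, let the hyper-objective be smooth and let the lower-level Hessian have Lipschitz constant of order $\rho\in[1,\infty]$. For $d\ge\epsilon^{-3}$, finding an $\epsilon$-stationary point takes
$$\tilde\Theta\big(\epsilon^{-6}\min\{\rho^2,\ (\rho d)^{2/3},\ d/\epsilon\}\big)$$
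stochastic gradients. This improves the best known bound $\tilde O(\rho^2\epsilon^{-6})$ when $\rho\gg\sqrt d$ and proves it optimal otherwise. Our algorithm has linear speedup under arbitrary data heterogeneity. Its main new component is a short random walk that finds a nearby point where the gradient of a penalty function is almost unbiased.

## 1. Introduction

Edge devices need small models, and their data often cannot be moved to a server. Gao et al. [1] address both constraints by learning a sub-network for each device with a shared hypernetwork. Their training problem has two levels. The upper level chooses the hypernetwork parameters, and the lower level fits the weights of the resulting sub-networks.

Theorem 3.1 of [1] states that $K_{HN}$ hypernetwork updates make the mean squared gradient of the hyper-objective $h$ of order $(bNK_{HN})^{-1/2}$. The algorithm and its analysis omit the dependence of the optimal weights on the hypernetwork, and the statement fails for the true gradient of $h$. For example, take the upper loss $\sin y$ and the lower loss $(y-x)^2/2$. The direct gradient in $x$ is zero, so an iterate started at $x=0$ never moves, although $h(x)=\sin x$ and $h'(0)=1$.

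Penalty methods account for the missing term using only gradients. Their guarantees require a Lipschitz lower-level Hessian, which [1] does not assume. The best known bound grows quadratically with that Lipschitz constant, even when $h$ itself is smooth [21]. We determine what can be achieved when this constant is large or infinite. Our contributions are the following.

- We give a federated first-order algorithm that needs neither a Lipschitz Hessian nor bounded heterogeneity. Under the smoothness conditions used in [1], it takes $\tilde O(d\epsilon^{-7})$ stochastic gradients, with linear speedup in $b$ and $N$.
- For a Hessian Lipschitz constant of order $\rho$, we replace the factor $\rho^2$ in the best known bound by $\min\{\rho^2,(\rho d)^{2/3},d/\epsilon,d^2\}$.
- We prove a lower bound that matches up to logarithms for every $\rho\in[1,\infty]$ and every $d\ge\epsilon^{-3}$. It holds for all randomized algorithms.

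## 2. Related Works

**Federated Bilevel Optimization.** FedNest [19], FedBiOAcc [13] and SimFBO [20] use Hessian-vector products. Zhang et al. [22] obtain $O(\epsilon^{-5}/N)$ iterations with gradients only. They assume a Lipschitz Hessian and smoothness in expectation, and they evaluate each sample at two points. These oracles are stronger than the bounded-variance oracle of [1], which is the one we study.

**First-Order Bilevel Optimization.** *(1) Upper bounds.* With a Lipschitz Hessian, Kwon et al. [12] obtained $\tilde O(\epsilon^{-7})$. This was improved to $\tilde O(\epsilon^{-6})$ in [9, 11], and Pan and Yang [15] prove the bound without logarithms. Higher smoothness gives faster rates [8, 15].

The closest work is by Zhang et al. [21]. Their Theorem 3.2 gives $\tilde O(\rho^2\epsilon^{-6})$ on our problem class when $\rho<\infty$. Zeroth-order federated methods [16] treat nondifferentiable hyper-objectives under a different stationarity criterion.

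*(2) Lower bounds.* The exponent $6$ is optimal for a fixed Hessian Lipschitz constant [10, 15, 21]. The bounds in [21] also track that constant within a range limited by the condition number. Larger values at a fixed condition number are left open there. We settle this question for the class in which the smoothness of $h$ is also fixed.

**Techniques.** Our symmetric penalty comes from [6, 8], our multilevel estimator follows [3, 4], and Gaussian smoothing is standard [14]. The correction we use in low dimension is related to zeroth-order residual tracking [7]. To our knowledge, the walk on the penalty error and its descent lemma are new.

Our lower bound uses hidden chains [5] and rarely revealed gradients [2]. Following [11, 15], a scalar lower-level variable carries the informative part of the chain. The split of the chain and the bounded coupling are closest to [15]. Hiding a direction in a thin slab is familiar from approximately convex optimization [18], and Gaussian posterior arguments are familiar from linear bandits [17]. We build an instance on which these arguments apply together.

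## 3. Method

### 3.1. Notations

We write $x\in\mathbb R^d$ for the hypernetwork parameters and $y$ for the weights. They are called $\theta$ and $\mathcal W$ in [1]. Norms are Euclidean or operator norms. Unless stated otherwise, $C$, $c$ and $O(\cdot)$ depend only on the constants $L,\mu,\sigma,\Delta,D$ below. They never depend on $\epsilon,\rho,d,b,N$ or the dimension of $y$. Tildes hide logarithms of $d/\epsilon$.

### 3.2. Federated Learning Setting

Device $n$ has an upper loss $f^{(n)}$ and a lower loss $g^{(n)}$. With $f=\frac1N\sum_n f^{(n)}$ and $g=\frac1N\sum_n g^{(n)}$, the problem is
$$\min_x\ h(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{1}$$
Problem (8) of [1] has this form, with the FLOPs regularizer included in $f$.

**Assumption 1.** The gradients $\nabla f$, $\nabla g$ and $\nabla h$ are $L$-Lipschitz, $\|\nabla f\|\le L$, and $g(x,\cdot)$ is $\mu$-strongly convex. Also $h(0)-\inf h\le\Delta$ and $\|y^*(0)\|\le D$.

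**Assumption 2.** An oracle call on device $n$ returns an unbiased estimate of $(\nabla f^{(n)},\nabla g^{(n)})$ at one point, with variance at most $\sigma^2$. Each call uses fresh independent randomness.

**Assumption 3.** A parameter $\rho\in[1,\infty]$ is given. If $\rho<\infty$, then $\nabla^2g$ exists and is $L\rho$-Lipschitz. If $\rho=\infty$, nothing further is assumed.

The setting of [1] is $\rho=\infty$. Its Assumption A.1 calls the losses $L$-Lipschitz, its proofs use Lipschitz gradients, and its Lemma A.6 uses the smoothness of $h$. We drop its bounded-heterogeneity assumption.

All devices take part in each round. To form a *pooled gradient of size $q$* at a point, each device averages $\lceil q/(bN)\rceil$ mini-batches of $b$ calls, and the server averages the results. This takes one round. The estimate is unbiased for $(\nabla f,\nabla g)$ and has variance at most $\sigma^2/q$.

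### 3.3. The Penalty Function and Its Error

For $0<\epsilon\le1/2$, set
$$\Gamma=\min\Big\{\rho,\ (\rho d)^{1/3},\ \sqrt{d/\epsilon},\ d\Big\},\qquad \nu=\frac{\mu\epsilon}{2L\Gamma},\qquad s=\frac{\epsilon}{\sqrt d},\qquad J=\lceil\epsilon^{-2}\rceil.\tag{2}$$
For $|p|\le\nu$, the function $g+pf$ is $2L$-smooth and $\mu/2$-strongly convex in $y$. Let $y_p(x)$ be its minimizer and $\ell_p(x)$ its minimum. Define
$$h_\nu=\frac{\ell_\nu-\ell_{-\nu}}{2\nu},\qquad e=h_\nu-h,\qquad \Psi(x)=\mathbb E\,e(x+s\sqrt t\,Z).\tag{3}$$
Here and below, $t\sim\mathrm{Unif}[1,2]$ and $Z\sim\mathcal N(0,I_d)$ are independent.

Lemma A.2 builds a routine $\mathrm{Probe}(x)$ from pooled gradients. It returns a nearly unbiased estimate $(\hat A,\hat B)$ of $(e(x),\nu\nabla h_\nu(x))$ whose second moment is at most $V=C_V\nu^2$. Its sample cost scales as $\nu^{-2}$, so we want $\nu$ to be large.

### 3.4. Walking to a Point of Small Bias

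The smoothed gradients of $h_\nu$ and $h$ differ by $\nabla\Psi$. Consider $\rho=\infty$, where we only know $|e|=O(\nu)$. The uniform bound $\|\nabla\Psi\|=O(\nu/s)$ would require $\nu\approx\epsilon^2/\sqrt d$ and lead to $d\epsilon^{-8}$ samples. Estimating $\nabla\Psi$ and subtracting it leads to $d^2\epsilon^{-6}$ samples.

Since $h$ is smooth, it suffices to find one point within $O(\epsilon)$ of the iterate at which $\nabla\Psi$ is small. We search for it by stochastic descent on $\Psi$, using only the values $\hat A$. The search is short because $\Psi$ has a small range.

Let $\eta=(VJ)^{-1/2}$, and let $\mathrm{clip}$ be the projection onto $[-1/2,1/2]$.

> **Algorithm 1.** Set $x_0=0$. For $k=0,\dots,J-1$:
>
> 1. *Walk.* If $\Gamma=\min\{\rho,d\}$, set $X=x_k$. Otherwise set $X_0=x_k$. For $j=0,\dots,J-1$, draw a fresh pair $(t,Z)$, call $(\hat A,\hat B)=\mathrm{Probe}(X_j+s\sqrt tZ)$, and set
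> $$X_{j+1}=X_j-s\,\mathrm{clip}(\eta\hat A/\sqrt t)\,Z.$$
> Then choose $X$ uniformly from $X_0,\dots,X_{J-1}$.
> 2. *Estimate.* For $j=1,\dots,J$, draw a fresh pair $(t_j,Z_j)$ and call $(\hat A_j,\hat B_j)=\mathrm{Probe}(X+s\sqrt{t_j}Z_j)$. Set $G_k=\frac1{J\nu}\sum_j\hat B_j$.
> 3. *Correct in low dimension.* If $\Gamma=d<\rho$, subtract $\frac1J\sum_j\hat A_jZ_j/(s\sqrt{t_j})$ from $G_k$.
> 4. *Update.* Set $x_{k+1}=x_k-G_k/L$.
>
> Return $\hat x$, chosen uniformly from $x_0,\dots,x_{J-1}$.

### 3.5. Theoretical Guarantee of Convergence

**Theorem 3.1.** *Under Assumptions 1–3, for all $d,b,N\ge1$ and $0<\epsilon\le1/2$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla h(\hat x)\|^2\le C\epsilon^2.$$
*It uses $O(\epsilon^{-4}\log(\Gamma/\epsilon))$ rounds in expectation, and the number $K$ of mini-batches per device satisfies*
$$\mathbb EK=O\Big(\frac{\Gamma^2}{bN\epsilon^6}\log^3\frac\Gamma\epsilon+\frac1{\epsilon^4}\log\frac\Gamma\epsilon\Big).$$

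Rescaling $\epsilon$ by a constant removes the factor $C$. The speedup is linear for $bN\le\Gamma^2\epsilon^{-2}$.

**Theorem 3.2.** *There is a numerical constant $\kappa_0$ with the following property. Let $L/\mu\ge\kappa_0$ and $\sigma,\Delta>0$. There are $c,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $d\ge\epsilon^{-3}$ and $\rho\in[1,\infty]$, every randomized algorithm that guarantees $\mathbb E\|\nabla h(\hat x)\|^2\le\epsilon^2$ under Assumptions 1–3 makes at least*
$$\frac{c\,\Gamma^2}{\epsilon^6\log d}$$
*oracle calls in expectation on some instance. Calls are counted over all devices. The bound holds even with identical devices, scalar $y$ and unlimited communication.*

Appendices A and B contain the proofs.

## 4. Comparison of Rates

Table 1 lists the three regimes for $d\ge\epsilon^{-3}$.

| Hessian parameter | Upper bound [21] | Lower bound [10, 15, 21] | Theorems 3.1 and 3.2 |
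|---|---|---|---|
| $1\le\rho\le\sqrt d$ | $\rho^2\epsilon^{-6}$ | $\epsilon^{-6}$ | $\tilde\Theta(\rho^2\epsilon^{-6})$ |
| $\sqrt d\le\rho\le\sqrt d\,\epsilon^{-3/2}$ | $\rho^2\epsilon^{-6}$ | $\epsilon^{-6}$ | $\tilde\Theta((\rho d)^{2/3}\epsilon^{-6})$ |
| $\sqrt d\,\epsilon^{-3/2}\le\rho\le\infty$ | $\rho^2\epsilon^{-6}$ | $\epsilon^{-6}$ | $\tilde\Theta(d\epsilon^{-7})$ |

*Table 1. Total oracle calls at fixed $L,\mu,\sigma,\Delta,D$, up to logarithms. The earlier lower bounds assume a sufficiently large dimension.*

The last row contains the setting of [1]. For $d\ge\epsilon^{-3}$ and $bN\le d\epsilon^{-3}$, the optimal expected number of mini-batches per device is $K=\tilde\Theta(d/(bN\epsilon^7))$. Equivalently,
$$\epsilon^2=\tilde\Theta\Big(\big(d/(bNK)\big)^{2/7}\Big).$$
The rate stated in [1], with a fixed number of weight updates per hypernetwork update, would give $O(\epsilon^{-4})$ calls in every dimension. By Theorem 3.2, no change of algorithm can achieve this.

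## 5. Conclusion

We determined, up to logarithms, how the stochastic gradient complexity of (1) depends jointly on the accuracy, the dimension and the Hessian Lipschitz constant when $d\ge\epsilon^{-3}$. The upper bound holds in every dimension. We do not claim optimality in smaller dimensions, in the condition number, or in the number of rounds. As in [1], the theory assumes differentiable losses and a strongly convex lower level.

## References

[1] S. Gao, J. Li, Z. Zhang, Y. Zhang, W. Cai, and H. Huang. Device-wise federated network pruning. *CVPR*, 2024.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[3] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[4] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

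[5] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[6] E. M. Chayti and M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. Preprint, 2024.

[7] E. M. Chayti, A. Mirrokni, and M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871, 2026.

[8] L. Chen, J. Li, E. M. Chayti, and J. Zhang. Faster gradient methods for highly-smooth stochastic bilevel optimization. arXiv:2509.02937, 2025.

[9] L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.

[10] Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

[11] J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.

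[12] J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

[13] J. Li, F. Huang, and H. Huang. Communication-efficient federated bilevel optimization with global and local lower level problems. *NeurIPS*, 2023.

[14] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

[15] L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

[16] Y. Qiu, U. Shanbhag, and F. Yousefian. Zeroth-order federated methods for stochastic MPECs and nondifferentiable nonconvex hierarchical optimization. arXiv:2309.13024, 2023.

[17] P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.

[18] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

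[19] D. A. Tarzanagh, M. Li, C. Thrampoulidis, and S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. *ICML*, 2022.

[20] Y. Yang, P. Xiao, and K. Ji. SimFBO: Towards simple, flexible and communication-efficient federated bilevel learning. *NeurIPS*, 2023.

[21] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

[22] Y. Zhang, R. Dhaipule, C. C. Tan, H. Ling, and H. Gao. Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350, 2026.

## A. Proof of the Upper Bound

### A.1. Useful Lemmas

**Lemma A.1.** *The function $h_\nu$ is continuously differentiable, $\|\nabla h_\nu\|\le C$, and*
$$r:=\sup_x|e(x)|\le C\nu\min\{1,\rho\nu\}.$$
*If $\rho<\infty$, then also $\|\nabla e\|\le C\rho\nu$.*

*Proof.* The equation $\nabla_yg(x,y_p)=-p\nabla_yf(x,y_p)$ and strong convexity give $\|y_p-y_0\|\le L|p|/\mu$. Danskin's theorem gives $\partial_p\ell_p=f(x,y_p)$ and $\nabla\ell_p=\nabla_x(g+pf)(x,y_p)$. Hence
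$$e(x)=\frac1{2\nu}\int_{-\nu}^{\nu}\big[f(x,y_p)-f(x,y_0)\big]dp,\tag{4}$$
$$\nu\nabla h_\nu(x)=\tfrac12\big[\nabla_x(g+\nu f)(x,y_\nu)-\nabla_x(g-\nu f)(x,y_{-\nu})\big].\tag{5}$$
These imply $|e|\le L^2\nu/\mu$ and $\|\nabla h_\nu\|\le L+L^2/\mu$.

Now let $\rho<\infty$ and put $v=(\nabla^2_{yy}g)^{-1}\nabla_yf$, with derivatives evaluated at $(x,y_0)$. Expanding the optimality equation gives $y_p=y_0-pv+O(\rho p^2)$.

The integrand in (4) is therefore $-p\langle\nabla_yf,v\rangle+O(\rho p^2)$. Its linear term integrates to zero, so $|e|\le C\rho\nu^2$. Similarly,
$$\nabla_xg(x,y_p)=\nabla_xg(x,y_0)-p\nabla^2_{xy}g\,v+O(\rho p^2).$$
By (5), $\nabla h_\nu=\nabla_xf-\nabla^2_{xy}g\,v+O(\rho\nu)=\nabla h+O(\rho\nu)$. ∎

**Lemma A.2.** *Let $I=\lceil\log_2J\rceil$. There are a constant $C_V$ and a routine $\mathrm{Probe}(x)$ with output $\hat Y=(\hat A,\hat B)$ such that, with $V=C_V\nu^2$ and $\omega=\sqrt{V/J}$,*
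$$\big\|\mathbb E\hat Y-(e(x),\nu\nabla h_\nu(x))\big\|\le\omega/2,\qquad\mathbb E\|\hat Y\|^2\le V.$$
*Put $\Lambda_x=\log(\Gamma(1+\|x\|)/\epsilon)$. The routine uses $O(\Lambda_x)$ rounds and, in expectation, $O(\Lambda_x(1+I^2/(bN\nu^2)))$ mini-batches per device.*

*Proof.* Draw $p\sim\mathrm{Unif}[-\nu,\nu]$ and $\alpha\sim\mathrm{Unif}[0,1]$ independently. Put $u=y_p-y_0$ and
$$Y=\big(\langle\nabla_yf(x,y_0+\alpha u),u\rangle,\ \nu\nabla h_\nu(x)\big).$$
Then $\|Y\|\le C\nu$, and (4) gives $\mathbb EY=(e(x),\nu\nabla h_\nu(x))$.

*A basic estimate.* Fix a size $q$. For each $p'\in\{0,p,\nu,-\nu\}$, run gradient descent on $(g+p'f)(x,\cdot)$ from $0$, with step $1/(2L)$ and pooled gradients of size $q$. Each step multiplies the mean squared distance to $y_{p'}$ by at most $(1-\mu/(4L))^2$ and adds at most $C/q$. The map $y^*$ is $L/\mu$-Lipschitz, so the initial distance is at most $C(1+\|x\|)$. After $O(\log(2q(1+\|x\|)))$ steps, the result satisfies $\mathbb E\|\hat y_{p'}-y_{p'}\|^2\le C/q$.

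Define $Y_q$ by substituting these points and fresh pooled gradients of size $q$ into $Y$, using (5) for the second component. That component has mean squared error at most $C/q$, by smoothness.

For the first component, write $\hat u=\hat y_p-\hat y_0$ and let $\hat F$ be the pooled estimate of $\nabla_yf(x,\hat y_0+\alpha\hat u)$. The error is
$$\langle\hat F,\hat u-u\rangle+\langle\hat F-\nabla_yf(x,y_0+\alpha u),u\rangle.$$
Given the points $\hat y_{p'}$, the second moment of $\hat F$ is at most $L^2+\sigma^2$. Also $\|u\|\le1$. Thus
$$\mathbb E\big[\|Y_q-Y\|^2\mid p,\alpha\big]\le C/q.\tag{6}$$

*Reducing the bias.* Let $q_l=2^l\lceil I/\nu^2\rceil$. Draw a level $l\ge1$ with probability $2^{-l}$ and return
$$\hat Y=Y_{q_0}+\mathbf 1\{l\le I\}\,2^l\,(Y_{q_l}-Y_{q_{l-1}}).$$
All terms use the same $(p,\alpha)$, and the last two are computed only when $l\le I$.

The expectation telescopes to $\mathbb EY_{q_I}$. By (6), the bias is at most $Cq_I^{-1/2}\le C\nu/\sqrt J$, and
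$$\mathbb E\|\hat Y\|^2\le C\nu^2+C\sum_{l=0}^I2^l/q_l\le C\nu^2.$$
A large enough $C_V$ gives both claims. The cost bound follows from $\sum_{l=0}^I2^{-l}q_l=O(I^2/\nu^2)$ and $\log q_I=O(\log(\Gamma/\epsilon))$. ∎

### A.2. Descent Lemma

A step along a Gaussian vector has squared length proportional to $d$, and the usual descent lemma pays this factor. The next lemma avoids it, even when the step size depends on the direction.

**Lemma A.3.** *Let $Z\sim\mathcal N(0,I_d)$. Let $\tau$ be a random variable with $|\tau|\le1/2$ and $\mathbb E[\tau^2\mid Z]\le\bar\tau^2$, where $\bar\tau$ is a constant. Then, for every $x$,*
$$\big|\mathbb E\Psi(x+s\tau Z)-\Psi(x)-s\langle\nabla\Psi(x),\mathbb E[\tau Z]\rangle\big|\le4r\bar\tau^2.$$

*Proof.* Write $e_t(x)=\mathbb E\,e(x+s\sqrt tZ')$ for an independent standard Gaussian $Z'$, so that $\Psi=\int_1^2e_t\,dt$. Shifting the interval of integration gives, at every point,
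$$\Big|\Psi-\int_1^2e_{t-\tau^2}\,dt\Big|\le2r\tau^2.\tag{7}$$

Fix $t\in[1,2]$ and put $\phi(z)=e(x+s\sqrt tz)$. Let $\phi_k$ be the degree-$k$ component of its Hermite expansion. Then
$$\phi_0=e_t(x),\qquad\phi_1(z)=s\sqrt t\,\langle\nabla e_t(x),z\rangle,\qquad\mathbb E\,\phi_k(Z)^2\le r^2.$$
Mehler's formula states that, for bounded $\phi$, every $z$ and every $|\varrho|<1$,
$$\mathbb E\,\phi\big(\varrho z+\sqrt{1-\varrho^2}Z'\big)=\sum_{k\ge0}\varrho^k\phi_k(z).$$
For $\varrho=\tau/\sqrt t$, the left side equals $e_{t-\tau^2}(x+s\tau z)$. So for every value of $(\tau,z)$,
$$\big|e_{t-\tau^2}(x+s\tau z)-e_t(x)-s\tau\langle\nabla e_t(x),z\rangle\big|\le\tau^2\sum_{k\ge2}2^{2-k}|\phi_k(z)|.$$
Set $z=Z$ and condition on $Z$. The right side then has expectation at most $2r\bar\tau^2$. Integrating over $t$ and adding (7) proves the claim. ∎

**Lemma A.4.** *For the walk in Step 1, started at $X_0=x$,*
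$$\mathbb E\|\nabla\Psi(X)\|^2\le\frac{12r\omega+\omega^2}{s^2},\qquad\max_{j\le J}\mathbb E\|X_j-x\|^2\le2s^2\Big(d+4+\frac{24r}\omega\Big).$$

*Proof.* Note that $\eta V=\omega$ and $\eta J=1/\omega$. Condition on the past before step $j$, and let $\tau=-\mathrm{clip}(\eta\hat A/\sqrt t)$. Lemma A.2 gives $\mathbb E[\tau^2\mid t,Z]\le\eta^2V=1/J$. Since $|z-\mathrm{clip}(z)|\le z^2/2$ for real $z$, it also gives
$$\Big|\mathbb E[\tau\mid t,Z]+\frac{\eta}{\sqrt t}\,e(X_j+s\sqrt tZ)\Big|\le\frac{\eta\omega}2+\frac{\eta^2V}2=\eta\omega.$$

We use two facts. Gaussian integration by parts gives
$$\nabla\Psi(x)=\mathbb E\big[e(x+s\sqrt tZ)\,Z/(s\sqrt t)\big].\tag{8}$$
Testing against unit vectors gives $\|\mathbb E[\xi Z]\|\le(\mathbb E\xi^2)^{1/2}$ for any scalar random variable $\xi$. Together these imply
$$\mathbb E[\tau Z]=-\eta s\nabla\Psi(X_j)+\eta\beta_j,\qquad\|\beta_j\|\le\omega.\tag{9}$$

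By Lemma A.3 and Young's inequality,
$$\mathbb E\Psi(X_{j+1})\le\Psi(X_j)-\frac{\eta s^2}2\|\nabla\Psi(X_j)\|^2+\frac{\eta\omega^2}2+\frac{4r}J.$$
Summing over $j$ and using $|\Psi|\le r$ proves the first bound.

For the second, split $X_j-x$ into a martingale and the sum of the conditional mean increments. The martingale has second moment at most $s^2J\cdot d/J=s^2d$. By (9), Cauchy–Schwarz and the first bound, the other part has second moment at most
$$2s^2\eta^2J^2(12r\omega+2\omega^2)=s^2(24r/\omega+4).$$
Combining the two parts proves the claim. ∎

### A.3. Proof of Theorem 3.1

We first show that
$$\mathbb E\big[\|G_k-\nabla h(x_k)\|^2\mid x_k\big]\le C\epsilon^2.\tag{10}$$
Condition on $x_k$, and let $\bar G$ be the average computed in Step 2. By Lemma A.2, given $X$, it estimates
$$\mathbb E_{t,Z}\nabla h_\nu(X+s\sqrt tZ)=\mathbb E_{t,Z}\nabla h(X+s\sqrt tZ)+\nabla\Psi(X)$$
with mean squared error at most $2\omega^2/\nu^2\le C\epsilon^2$. Since $\nabla h$ is Lipschitz and $s^2d=\epsilon^2$,
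$$\mathbb E\|\bar G-\nabla h(x_k)-\nabla\Psi(X)\|^2\le C\epsilon^2+C\,\mathbb E\|X-x_k\|^2.\tag{11}$$
Also $\omega=\Theta(\nu\epsilon)$, so $\omega^2/s^2\le C\epsilon^2d/\Gamma^2$. There are three cases.

*Case 1: $\Gamma=\rho$.* Here $X=x_k$, and Lemma A.1 gives $\|\nabla\Psi\|\le C\rho\nu\le C\epsilon$. So (11) implies (10).

*Case 2: $\Gamma=d<\rho$.* Again $X=x_k$. By (8) and Lemma A.2, the correction in Step 3 estimates $\nabla\Psi(X)$ with bias at most $\omega/(2s)$. Its variance is at most $Vd/(Js^2)=\omega^2d/s^2\le C\epsilon^2$. So (11) implies (10).

*Case 3: $\Gamma<\min\{\rho,d\}$.* Either $\Gamma^2=d/\epsilon$ or $\Gamma^3=\rho d$. In the first case $1=\epsilon\Gamma^2/d$. In the second, $\rho\epsilon/\Gamma=\epsilon\Gamma^2/d$ and $\Gamma^2=\rho d/\Gamma>d$. In both cases,
$$d\le\Gamma^2\le d^2,\qquad\min\{1,\rho\nu\}\le\epsilon\Gamma^2/d.$$
Lemma A.1 now gives $r/\omega\le C\Gamma^2/d$. By Lemma A.4,
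$$\mathbb E\|\nabla\Psi(X)\|^2\le C\epsilon^2\Big(1+\frac d{\Gamma^2}\Big),\qquad\max_j\mathbb E\|X_j-x_k\|^2\le C\epsilon^2\Big(1+\frac{\Gamma^2}{d^2}\Big).$$
Both are $O(\epsilon^2)$, so (11) implies (10).

Smoothness of $h$ gives
$$h(x_{k+1})\le h(x_k)-\frac1{2L}\|\nabla h(x_k)\|^2+\frac1{2L}\|G_k-\nabla h(x_k)\|^2.$$
Summing and using (10), we obtain $\mathbb E\|\nabla h(\hat x)\|^2\le2L\Delta/J+C\epsilon^2\le C\epsilon^2$.

It remains to count the cost. There are at most $2J^2$ probes. Since $\|\nabla h\|\le L(1+L/\mu)$, (10) gives $\mathbb E\|x_k\|\le CJ$. Every probed point $x$ therefore has $\mathbb E\|x\|\le CJ$, and Jensen's inequality gives $\mathbb E\Lambda_x=O(\log(\Gamma/\epsilon))$. Lemma A.2 and $\nu^{-2}=O(\Gamma^2\epsilon^{-2})$ give the stated bounds. ∎

## B. Proof of the Lower Bound

All devices receive the same losses and the same oracle. Ordering their calls in time turns a federated algorithm into a sequential one.

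We describe the instance divided by $2\mu$. It will have strong convexity $1/2$, gap at most $\Delta/(2\mu)$, and variance at most $\sigma_0^2$, where $\sigma_0=\sigma/(2\mu)$. It will satisfy the regularity conditions with a numerical constant $L_0$ in place of $L$. Multiplying by $2\mu$ then gives a valid instance whenever $L/\mu\ge\kappa_0:=2L_0$.

Auxiliary symbols, including $\nu$, are defined afresh in this appendix. Constants in B.1 and B.2 are numerical.

### B.1. The Hard Hyper-Objective

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. For $c_0\in(0,1/4]$, fix a smooth function $\psi$ with
$$\psi=0\text{ on }(-\infty,c_0],\qquad0\le\psi'\le4,\qquad\psi'=4\text{ on }[2c_0,10],\qquad\psi'=0\text{ on }[11,\infty).$$
Call $v_1,\dots,v_T\in\mathbb R^d$ *admissible* if they are orthogonal and $\|v_i\|^2\in[1/2,2]$. For $u\in\mathbb R^d$, put
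$$z_i=\langle v_i,u\rangle,\qquad S(u)=\sum_{i=1}^T\int_0^{z_i}\psi,\qquad U(u)=u-\nabla S(u),\qquad\mathcal O=\{u:\|U(u)\|<2\}.$$
Since $0\le\psi\le44$,
$$\|\nabla S\|\le63\sqrt T,\qquad0\le S(u)\le63\sqrt T\|u\|,\qquad0\preceq\nabla^2S\preceq8I_d.\tag{12}$$

Let $C_1=63(1+4\|\chi'\|_\infty)$ and $R=(C_1+3)\sqrt T$. Let $\Omega$ be the Huber function defined by $\Omega(0)=0$ and $\nabla\Omega(u)=u\min\{1,R/\|u\|\}$. Set $z_{T+1}=0$, and let $\iota(u)$ be the least $i\le T+1$ with $z_i<4$. For $a\in(0,1/4]$, define
$$H(u)=\Omega(u)-\chi(\|u\|^2/R^2)\,S(u),\qquad M(u)=-a\,\chi(\|U(u)\|^2)\,z_{\iota(u)}.$$
The term $M$ adds a slope along the first unfinished direction near the stationary points of $H$.

**Lemma B.1.** *There are numerical choices of $a$ and $c_0$ such that the following hold for every admissible family.*

1. *$M$ is smooth, $M(0)=0$, $|M|\le1$ and $\|\nabla M\|\le1/2$. Its second and third derivatives have norm at most $C$.*
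2. *$\nabla H$ is $C$-Lipschitz, $\|\nabla H\|\le C\sqrt T$, $H(0)=0$ and $H\ge-CT$.*
3. *$\|\nabla(H+M)(u)\|\ge a/6$ whenever $\|u\|\ge R$ or $z_T<4$.*

*Proof.* We have $\langle v_i,U\rangle=z_i-\|v_i\|^2\psi(z_i)$. Since $\psi(z)\ge4(z-2c_0)$ for $z\le10$,
$$\langle v_i,U\rangle\le\min\{z_i,\ 4c_0-z_i\}\le2c_0\qquad\text{when }z_i\le10.\tag{13}$$
On $\mathcal O$ we have $|\langle v_i,U\rangle|<3$. This excludes $z_i\le-3$ and $z_i\in[4,10]$. Hence $\iota$ is locally constant on $\mathcal O$, and $|z_\iota|\le4$ there. As $M$ vanishes where $\|U\|^2\ge2$, it is smooth everywhere.

By (12), the Jacobian of $U$ has norm at most $7$. So $\|\nabla M\|\le Ca$, with $C$ independent of $c_0$. Choose $a$ so that this is at most $1/2$, and then set $c_0=a/8$.

For $k=2,3$, the $k$-th derivative of $U$ in unit directions $w_1,\dots,w_k$ is
$$-\sum_i\psi^{(k)}(z_i)\Big(\prod_{l=1}^k\langle v_i,w_l\rangle\Big)v_i.$$
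Its norm is at most $C$, by orthogonality and $\sum_i\langle v_i,w_1\rangle^2\le2$. The chain rule gives part 1.

Part 2 follows from (12) and the product rule, because the cutoff in $H$ is supported on $\|u\|\le\sqrt2R$. The same computation bounds the gradient of $\chi(\|u\|^2/R^2)S(u)$ by $C_1\sqrt T$.

For part 3, suppose first that $\|u\|\ge R$. Then $\|\nabla H\|\ge3$, which suffices. If $\|u\|<R$, then $\nabla H=U$, and the claim is immediate when $\|U\|\ge1$. In the remaining case, $\|U\|<1$ and $i=\iota(u)\le T$, so $\nabla M=-av_i$. By (13),
$$\langle v_i,\nabla(H+M)\rangle\le2c_0-a/2=-a/4.$$
The gradient norm is thus at least $a/(4\sqrt2)\ge a/6$. ∎

### B.2. The Lower-Level Problem

Let $0<\delta\le1$ and $T\le\delta^{-2}$, and let $\gamma\in[1,\rho]$ be finite. For a numerical constant $\lambda_0\in(0,1/4]$, put
$$\nu=\delta/\gamma,\qquad\lambda=\lambda_0\min\{1,\rho\nu\},\qquad m(x)=\delta^2M(x/\delta),\qquad\pi(y)=y\,\chi(y/\nu).$$
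Note that $\nu\le\delta$ and $\lambda\ge\lambda_0\delta$. For scalar $y$, define
$$f(x,y)=\delta^2H(x/\delta)+y,\qquad g(x,y)=\tfrac12y^2-m(x)y+E(m(x),y),$$
where
$$E(m,y)=my\,\big(1-\chi(y/\nu)\big)\,\chi\Big(\frac m{\lambda y}\Big),$$
and $E=0$ for $|y|\le\nu$.

**Lemma B.2.** *For a suitable $\lambda_0$, the following hold.*

1. *$g(x,\cdot)$ is $1/2$-strongly convex and $y^*(x)=m(x)$. Thus $y^*(0)=0$ and $h(x)=\delta^2(H+M)(x/\delta)$.*
2. *For a numerical $L_0$, the maps $f,\nabla f,\nabla g,\nabla h$ are $L_0$-Lipschitz. If $\rho<\infty$, then $\nabla^2g$ is $L_0\rho$-Lipschitz.*
3. *If $|m(x)|<\lambda\nu$, then $g(x,y)=\frac12y^2-m(x)\pi(y)$ and $\|\nabla_xg(x,y)\|\le\nu\delta$ for all $y$.*

*Proof.* With $\tilde\chi(z)=z\chi(z)$, we have $E=\lambda y^2(1-\chi(y/\nu))\,\tilde\chi(m/(\lambda y))$. The function $\tilde\chi$ has compact support, and the derivatives of $\chi(y/\nu)$ vanish unless $\nu\le|y|\le2\nu$. Therefore
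$$|\partial_m^i\partial_y^jE|\le C\lambda^{1-i}|y|^{2-i-j}\qquad(|y|\ge\nu,\ i+j\le3),\tag{14}$$
with $C$ independent of $\lambda_0$. Choose $\lambda_0$ so that $|\partial_y^2E|\le1/2$. This gives strong convexity.

The function $E(m,\cdot)$ vanishes near $y=m$. If $|m|<\nu$, the factor $1-\chi(y/\nu)$ is zero there. Otherwise the last factor is zero there, since $1/\lambda\ge4$. Hence $\partial_yg(x,m(x))=0$, which proves part 1.

The claims about $f$ and $h$ follow from Lemma B.1. That lemma also gives $|m|\le\delta^2$ and $\|\nabla^km\|\le C\delta^{2-k}$ for $k\le3$. For $|y|\ge2\delta/\lambda_0$ we have $E=my$, so $g=y^2/2$. It remains to consider $|y|\le3\delta/\lambda_0$.

In this strip, the second and third derivatives of $m(x)y$ are bounded by $C$. Consider a derivative of $E(m(x),y)$ of order $k$ in $x$ and $j$ in $y$. It vanishes for $|y|<\nu$. Elsewhere, (14) and the chain rule bound it by a sum over $i\le k$ of terms
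$$C\lambda^{1-i}|y|^{2-i-j}\delta^{2i-k}=C\lambda|y|^{2-k-j}\Big(\frac\delta\lambda\Big)^i\Big(\frac{|y|}\delta\Big)^{k-i}\le C'\lambda|y|^{2-k-j}.$$
This is at most $C'$ when $k+j=2$, and at most $C'\lambda/\nu\le C'\rho$ when $k+j=3$. Part 2 follows.

Finally, if $|m|<\lambda\nu$ and $|y|\ge\nu$, the last factor of $E$ equals $1$. This gives the formula in part 3. The gradient bound follows from $|\pi|\le2\nu$ and $\|\nabla m\|\le\delta/2$. ∎

### B.3. Learning from Noisy Scalar Measurements

**Lemma B.3.** *Let $P$ be an orthogonal projection and let $v\sim\mathcal N(0,P/d)$. An observer sees $\langle w_k,v\rangle+\xi_k$ for $k=1,2,\dots$, where the $\xi_k$ are standard Gaussians, independent of each other and of $v$. Each $w_k$ is determined by earlier observations and satisfies $\|w_k\|\le W$. Let $u$ be determined by the first $k$ observations, for a fixed $k\le q$. Then, for every $\Lambda>0$, with probability at least $1-4\exp(-\Lambda)$,*
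$$|\langle v,u\rangle|\le\Big(\frac{2W\sqrt{q\Lambda}}d+\sqrt{\frac{2\Lambda}d}\Big)\|Pu\|.$$

*Proof.* The posterior after $k$ observations is $\mathcal N(\bar v_k,\Sigma_k)$, where $\Sigma_k\preceq P/d$ and $\bar v_k$ lies in the range of $P$. Gaussian conditioning gives $\bar v_0=0$ and
$$\bar v_k=\bar v_{k-1}+b_k\zeta_k,\qquad b_k=\frac{\Sigma_{k-1}w_k}{\sqrt{1+w_k^\top\Sigma_{k-1}w_k}},$$
where $\zeta_k$ is standard Gaussian given the earlier observations. In particular $\|b_k\|\le\beta:=W/d$.

For $0<\vartheta<1/(2\beta^2)$, a one-dimensional Gaussian integral gives
$$\mathbb E_{\zeta_k}\exp\big(\vartheta\|\bar v_k\|^2\big)\le(1-2\vartheta\beta^2)^{-1/2}\exp\Big(\frac{\vartheta\|\bar v_{k-1}\|^2}{1-2\vartheta\beta^2}\Big).$$
Taking $\vartheta=1/(2\beta^2(q+k))$ shows that
$$(q+k)^{-1/2}\exp\Big(\frac{\|\bar v_k\|^2}{2\beta^2(q+k)}\Big)$$
is a supermartingale. Thus $\mathbb E\exp(\|\bar v_k\|^2/(4\beta^2q))\le\sqrt2$ for $k\le q$. It follows that $\|\bar v_k\|\le2\beta\sqrt{q\Lambda}$, except with probability at most $\sqrt2\exp(-\Lambda)$.

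Given the observations, $\langle v-\bar v_k,u\rangle$ is a centered Gaussian with variance at most $\|Pu\|^2/d$. Its absolute value exceeds $\sqrt{2\Lambda/d}\,\|Pu\|$ with probability at most $2\exp(-\Lambda)$. ∎

### B.4. Proof of Theorem 3.2

**Parameters.** Constants may again depend on $\mu,\sigma,\Delta$. Set
$$\delta=\frac{6\epsilon}{\mu a},\qquad T=\lfloor c_1\delta^{-2}\rfloor,\qquad d'=\frac d{C_2\log d},\qquad\gamma=\min\Big\{\rho,\ (\rho d')^{1/3},\ \sqrt{d'/\epsilon}\Big\},$$
$$q=\Big\lfloor\frac{\sigma_0^2}{2\nu^2\delta^2}\Big\rfloor,\qquad Q=\Big\lfloor\frac{qT}{40}\Big\rfloor.$$
By Lemma B.1 the gap is at most $C\delta^2T$. We choose $c_1\le1$ so that this is at most $\Delta/(2\mu)$. The constant $C_2\ge1$ is chosen below, and $\epsilon_0$ is chosen last.

For small $\epsilon_0$ we have $\delta\le1$, $\gamma\ge1$, $q\ge1$ and $40\le T\le d/4$. Moreover,
$$Q\ge c\gamma^2\epsilon^{-6}\ge\frac{c'\,\Gamma^2}{\epsilon^6\log d}.\tag{15}$$

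**Oracle.** Each call draws a standard Gaussian $\xi$ and an independent coin $B\sim\mathrm{Bernoulli}(1/q)$. It returns $\nabla f$ exactly, and $\partial_yg+\sigma_0\xi/\sqrt2$ in place of $\partial_yg$. In place of $\nabla_xg$, it returns $qB\nabla_xg$ if $|m(x)|<\lambda\nu$, and the exact value otherwise. This oracle is unbiased. By Lemma B.2, its variance is at most $\sigma_0^2/2+q\nu^2\delta^2\le\sigma_0^2$.

**Random instance.** Let $P_i$ be the projection onto the orthogonal complement of $v_1,\dots,v_{i-1}$. Draw $v_i\sim\mathcal N(0,P_i/d)$ successively. Then $\|v_i\|^2$ has mean in $[3/4,1]$ and variance at most $2/d$. By Chebyshev's inequality, the family is admissible except with probability at most $32T/d=O(\epsilon)$.

**Stages.** First consider an algorithm that makes exactly $Q$ calls, and treat its output as query number $Q+1$. Call query $k\le Q$ *closing* if its coin is $1$ or if $q$ divides $k$. The *stage* of a query is one plus the number of earlier closing queries. Each stage contains at most $q$ queries.

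The expected number of closing queries is at most $2Q/q\le T/20$. So with probability at least $0.95$, every query has stage at most $T$. Condition on coins with this property and on the algorithm's random seed. The stages are then fixed.

**An ideal run.** We define a second run in which the answers in stage $i$ depend only on $v_1,\dots,v_i$ and the Gaussian noise. It is stopped if a stage $i$ begins with $v_1,\dots,v_{i-1}$ inadmissible.

A superscript $(i)$ denotes an object defined with $v_i,\dots,v_T$ replaced by zero. A query $(\delta u,y)$ in stage $i$ is *active* if $u\in\mathcal O^{(i)}$ and $\iota^{(i)}(u)=i$.

- An inactive query is answered by the oracle of the truncated instance.
- An active query is answered using $H^{(i)}$ in $f$ and the lower loss $\frac12y^2-\tilde m(x)\pi(y)$, where
$$\tilde m(\delta u)=-a\delta^2\chi\big(\|U^{(i)}(u)\|^2\big)\langle v_i,u\rangle.$$
The $x$-gradient of this lower loss is multiplied by $qB$, and $\sigma_0\xi/\sqrt2$ is added to its $y$-derivative.

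At an active query, $P_iu=P_iU^{(i)}(u)$, so
$$\|P_iu\|<2.\tag{16}$$
A non-closing query has $B=0$. Its answer therefore depends on $v_i$ only through the noisy $y$-derivative. We have $\langle v_i,u\rangle=\langle v_i,P_iu\rangle$ and $|\pi'|\le C$. By (16), this answer is a function of a measurement of the form in Lemma B.3, with $W=C\delta^2$. For an inactive query the measurement vector is zero.

**The ideal run stays in thin slabs.** Put
$$w=C_3\sqrt{\log d}\,\Big(\frac\gamma d+\frac1{\sqrt d}\Big).$$
Call a query in stage $i$ *safe* if $|\langle v_j,u\rangle|\le w\|P_iu\|$ for all $j\ge i$.

Given $v_1,\dots,v_{i-1}$ and the noise of the earlier stages, $v_i$ has law $\mathcal N(0,P_i/d)$. Every query in stage $i$ is determined by these data and by the preceding non-closing answers of that stage. Apply Lemma B.3 with $\Lambda=5\log d$, and note that $W\sqrt q\le C\gamma$. For a constant $C_3$ independent of $C_2$, the condition for $j=i$ fails with probability at most $4d^{-5}$.

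For $j>i$, condition on $v_1,\dots,v_{j-1}$ and all the noise. The query is then fixed, and $\langle v_j,u\rangle$ is a centered Gaussian with variance at most $\|P_iu\|^2/d$. The same probability bound holds.

We have $q\le C\gamma^2\epsilon^{-4}\le Cd\epsilon^{-5}$, so $qT^2\le Cd\epsilon^{-9}\le Cd^4$. By a union bound, all ideal queries are safe except with probability at most $4(Q+1)Td^{-5}=O(1/d)$.

**The slabs are thin enough.** We claim that $C_2$ can be chosen so that
$$\delta^2w<\lambda\nu,\qquad2Rw<c_0.\tag{17}$$

For the first inequality, note that $w\le C_3C_2^{-1/2}(\gamma/d'+1/\sqrt{d'})$. The definition of $\gamma$ gives $\gamma^2\le d'/\epsilon$, $\gamma^3\le\rho d'$ and $\gamma^4\le\rho^2d'$. Hence
$$\max\Big\{\frac\gamma{d'},\frac1{\sqrt{d'}}\Big\}\le\min\Big\{\frac1{\epsilon\gamma},\frac\rho{\gamma^2}\Big\},\qquad\text{while}\qquad\frac{\lambda\nu}{\delta^2}=\lambda_0\min\Big\{\frac1{\delta\gamma},\frac\rho{\gamma^2}\Big\}.$$
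Since $\delta=\Theta(\epsilon)$, a large constant $C_2$ suffices.

For the second inequality, use $\gamma\le\sqrt{d'/\epsilon}$ and $d\ge\epsilon^{-3}$ to obtain
$$w\le C_3\,\epsilon\Big(C_2^{-1/2}+\sqrt{3\epsilon\log(1/\epsilon)}\Big).$$
Since $R\le C/\epsilon$, the inequality holds for large $C_2$ and small $\epsilon_0$.

**The real and ideal runs agree.** Suppose the family is admissible and all ideal queries are safe. Consider a query in stage $i$.

If $\|u\|\ge2R$, then (12) gives $\|U\|,\|U^{(i)}\|\ge3$, so the query is inactive. Near $u$ we have $H=H^{(i)}=\Omega$ and $M=M^{(i)}=0$. The two answers agree.

If $\|u\|<2R$, safety and (17) give $|z_j|<c_0$ for all $j\ge i$. So near $u$ we have $H=H^{(i)}$, $U=U^{(i)}$ and $\iota=\iota^{(i)}\le i$. For an inactive query, $M=M^{(i)}$ near $u$, and the answers agree. For an active query, $m=\tilde m$ near $\delta u$, and (16) and (17) give
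$$|m(\delta u)|\le2a\delta^2w<\lambda\nu.$$
By part 3 of Lemma B.2, the answers agree again. By induction, the two runs coincide.

**Conclusion.** The output is safe and has stage at most $T$. It therefore satisfies $\|u\|\ge R$ or $z_T<4$. After multiplying the instance by $2\mu$, Lemma B.1 gives
$$\|\nabla h(\hat x)\|\ge2\mu\delta a/6=2\epsilon.$$
For small $\epsilon_0$, the total failure probability is at most $0.05+O(\epsilon)<0.1$. Hence there is a fixed admissible family on which this inequality holds with probability at least $0.9$.

Now take any algorithm. Stop it after $Q$ calls, with output $0$ if it has not finished, and pad shorter runs with dummy calls. Choose the family above for this truncated algorithm. Suppose the original algorithm makes at most $Q/10$ calls in expectation on that instance. By Markov's inequality, truncation changes its output with probability at most $0.1$. Then
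$$\mathbb E\|\nabla h(\hat x)\|^2\ge0.8\cdot4\epsilon^2>\epsilon^2.$$
An algorithm that meets the guarantee therefore makes more than $Q/10$ calls in expectation on this instance, and (15) proves the theorem. ∎
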